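# On the Limits of Grounding in Answer Set Programming: Finite Skeletons and a Dichotomy for Normal Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminski and Schaub proved that the algorithm underlying the grounder *gringo* preserves the well-founded and stable models of safe programs with recursive aggregates. It terminates when an order-dependent approximation of the well-founded model is finite. For the same language, we give an algorithm that terminates on strictly more programs and returns exactly the simplification by the well-founded model. A variant preserving only stable models terminates on still more. On locally finite programs, which include the safe finitely recursive normal ones, each algorithm terminates whenever a finite grounding of its kind exists. For safe normal programs, both are optimal in the following sense. On the class of programs sharing a given finite-state abstraction, called a skeleton, either our algorithm finds a finite grounding whenever there is one, or no algorithm does. The stable case of this dichotomy uses comparisons and the usual order on successor terms. Our results concern termination, not running time.

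## 1 Introduction

Most systems for Answer Set Programming (ASP) first replace a program with variables by an equivalent finite ground program. With function symbols, such a program need not exist, and a grounder may fail to find one that does.

Kaminski and Schaub (2023) gave a formal account of this step for programs with recursive aggregates. Their algorithm, Ground, processes the components of a program in sequence and maintains an approximation of its well-founded model. It terminates exactly when the approximation is finite. Their main result is that the output then has the well-founded and stable models of the input.

The approximation can be infinite for very simple programs. Consider the following variant $P_1$ of an example by Gerlach, Carral, and Hecher (2024):

$$n(0)\qquad n(s(X))\leftarrow n(X)\wedge\neg \mathit{done}(X)\qquad \mathit{done}(s(X))\leftarrow n(X)$$

Its well-founded model is total and has four true atoms. But Ground tries to exhaust the second rule before it turns to the third, and so it never stops.

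Interleaving the rules does not suffice in general. Let $P_2$ be

$$n(0)\leftarrow\neg p\qquad n(s(s(X)))\leftarrow n(X)\qquad q\leftarrow n(X)\wedge n(s(X))\qquad p\leftarrow\neg q.$$

Here $q$ is false because only even numbers can be derived. Hence $p$ is true and $n$ is empty. This argument concerns infinitely many instances at once.

We capture such arguments by evaluating a program over the states of a tree automaton. The result is a finite propositional program, which we call a *skeleton*. Searching for a suitable skeleton yields two algorithms. The first preserves well-founded and stable models, and the second only stable models. Our main result, Corollary 12, establishes the following for safe programs.

- The first algorithm terminates whenever Ground does for some ordering of the components, and on further programs. It returns exactly the simplification by the well-founded model. The second terminates on strictly more programs than the first. Both handle recursive aggregates, including nonmonotone ones.
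- On *locally finite* programs, where each atom depends positively on finitely many atoms, both terminate whenever a finite grounding of the respective kind exists.
- For normal programs, if any algorithm finds all existing finite groundings of the programs with a given skeleton, then ours does. The competitor may use the program text in any way. The stable case assumes the order $0<s(0)<s(s(0))<\cdots$.

Some restriction is unavoidable, since no algorithm grounds all programs with a finite well-founded model.

Section 2 recalls the semantics and the results we build on. Section 3 introduces skeletons and shows when they determine a grounding. Section 4 gives conditions under which such skeletons exist, and Section 5 shows what follows when none does. Section 6 presents the algorithms and the main result, and Section 7 adds external tests. We discuss related work in Section 8 and conclude in Section 9. All proofs are in the appendix.

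## 2 Foundations

We use the language and semantics of Kaminski and Schaub (2023).

### 2.1 Aggregate programs

We fix a countable signature with infinitely many function and predicate symbols of each arity, and a decidable total order on ground terms. We assume that $0<s(0)<s(s(0))<\cdots$ for some unary symbol $s$. This last assumption is used only in the stable case of Theorem 11 and its corollaries.

A *rule* $g$ has an atom $H(g)$ as its head. Its body $B(g)$ is a conjunction of literals, comparisons, and aggregates $F\{e_1,\dots,e_m\}\prec x$, where $F$ is a count or sum function. Each *element* $e_i$ consists of a tuple of terms and a *condition*, which is a conjunction of atoms. We write $\mathrm{pos}(g)$ and $\mathrm{neg}(g)$ for the atoms of the positive and negative body literals, disregarding aggregates.

A variable is *global* if it occurs outside of elements. A rule is *safe* if all global variables occur in positive body literals and all other variables of an element occur in its condition. An *aggregate program* is a finite set of safe rules. It is *normal* if it has no aggregates; comparisons are allowed. We only consider atoms over the predicates of the program at hand.

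An *instance* of a rule replaces its global variables by ground terms. It is *valid* if its comparisons hold. For an aggregate $a$ of an instance and a set $X$ of ground atoms, $a[X]$ denotes the set of ground instances of elements of $a$ whose conditions lie in $X$. If $X$ is finite, then by safety so are $a[X]$ and the set of instances $g$ with $\mathrm{pos}(g)\subseteq X$.

A set $D$ of ground elements *justifies* $a$, written $D\triangleright a$, if the value of $F$ on its set of tuples stands in relation $\prec$ to the bound $x$. We write $X\models a$ for $a[X]\triangleright a$. We fix a decidable criterion, shared with Ground, that marks some aggregates as *monotone*. For these, every superset of a justifying set of element instances must be justifying.

### 2.2 Stable and well-founded models

Let $D^\wedge$ be the conjunction of the conditions in $D$. For a set $E$ of atoms, let

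$$\pi_E(a)=\bigwedge_{D\subseteq a[E],\ D\not\triangleright a}\Big(D^\wedge\rightarrow\bigvee_{C\subseteq a[E]\setminus D,\ C\cup D\,\triangleright\, a}C^\wedge\Big).$$

The ground program $\pi_E(P)$ consists of the instances of $P$, with aggregates translated in this way and comparisons evaluated. We omit $E$ if it contains all atoms. The semantics of $P$ is that of $\pi(P)$. In all ground programs below, no implication in a body has an implication in its antecedent.

A ground rule *fires at* $(Y,I)$ if its body is true when positive occurrences of atoms are evaluated in $Y$ and negative ones in $I$. Firing is preserved by enlarging $Y$ and by shrinking $I$. A set $Y$ is *$I$-closed* for a program $G$ if it contains the head of each rule firing at $(Y,I)$. The least $I$-closed set is $S_G(I)$.

Let $(I,J)\leq_p(I',J')$ mean that $I\subseteq I'$ and $J'\subseteq J$. The *well-founded model* $\mathit{WM}(G)$ is the least fixed point of the $\leq_p$-monotone operator $W_G(I,J)=(S_G(J),S_G(I))$. It is also the least prefixed point. Its two components hold the *certain* and the *possible* atoms.

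Unfolding $\pi$ shows that an instance $g$ fires at $(Y,I)$ iff it is valid, $\mathrm{pos}(g)\subseteq Y$, $\mathrm{neg}(g)\cap I=\emptyset$, and each of its aggregates $a$ satisfies

$$\text{for each } D\subseteq a[I]\text{ there is a } C\subseteq a[Y]\text{ with } C\cup D\triangleright a. \tag{1}$$

Condition (1) is equivalent to $Y\models a$ if $Y=I$ or $a$ is monotone. It follows from $Y\models a$ whenever $I\subseteq Y$.

A set $X$ is a *stable model* if it is a minimal model of the program whose bodies are replaced by their reducts relative to $X$ (Ferraris 2011). A set $Y\subseteq X$ satisfies the reduct of $\pi(a)$ iff $X\models a$ and $Y\models a$. Hence $X$ is a stable model of $P$ iff it is $X$-closed and for each $Y\subsetneq X$ there is a valid instance $g$ with

$$H(g)\in X\setminus Y,\quad \mathrm{pos}(g)\subseteq Y,\quad \mathrm{neg}(g)\cap X=\emptyset,\quad X\models a\text{ and }Y\models a\text{ for all aggregates }a\text{ of }g. \tag{2}$$

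The same descriptions hold for $\pi_E$, with $a[\,\cdot\cap E]$ in place of $a[\,\cdot\,]$. For normal programs, stability amounts to $X=S_P(X)$.

The *simplification* $G^{I,J}$ consists of the rules of $G$ that fire at $(J,I)$.

**Theorem 1** (Kaminski and Schaub 2023, Section 2). *Let $G$ be a ground program with well-founded model $(I,J)$.*

*Then, $I\subseteq J$, and each $G'$ with $G^{I,J}\subseteq G'\subseteq G$ has the same well-founded and stable models as $G$.*

### 2.3 Groundings

Ground splits a program along a *refined instantiation sequence* $P_1,\dots,P_n$. Its members are the strongly connected components of the positive dependencies among rules. Call a predicate *settled at $i$* if all rules having it in their head belong to $P_1\cup\dots\cup P_i$. The ordering ensures that all predicates in positive literals and aggregates of $P_i$ are settled at $i$.

Let $P_i'$ consist of those rules of $P_i$ whose negative literals and nonmonotone aggregates use only predicates settled at $i-1$. Starting from $I_0=J_0=\emptyset$, let

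- $I_i$ be the least superset of $I_{i-1}$ that is $J_{i-1}$-closed for $P_i'$, and
- $J_i$ be the least superset of $J_{i-1}$ that is $I_i$-closed for $P_i$.

The pair $(I_n,J_n)$ is the *approximate model* of the sequence.

**Theorem 2** (Kaminski and Schaub 2023, Sections 5 and 6). *Let $(I_n,J_n)$ be the approximate model of the sequence chosen by* Ground$(P)$.

*Then, $(I_n,J_n)\leq_p\mathit{WM}(P)$, and* Ground$(P)$ *terminates iff $(I_n,J_n)$ is finite. In this case, its output has the same well-founded and stable models as $P$.*

We distinguish two notions of correctness, indexed by $\mu\in\{\mathrm{wf},\mathrm{st}\}$.

**Definition 1.** An st-*grounding* of $P$ is a finite ground program with finite bodies that has the stable models of $P$. A wf-*grounding* also has the well-founded model of $P$.

An algorithm is *$\mu$-complete* on a class of programs if it returns a $\mu$-grounding for each member that has one. Nothing is required for other inputs.

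The *range* $\mathrm{Rng}_{\mathrm{wf}}(P)$ is the set of possible atoms of $\mathit{WM}(P)$. The range $\mathrm{Rng}_{\mathrm{st}}(P)$ is the union of the stable models of $P$.

**Proposition 3.** *Let $P$ be an aggregate program with well-founded model $(I,J)$.*

*Then, $P$ has a $\mu$-grounding iff $\mathrm{Rng}_\mu(P)$ is finite. If $J$ is finite, then $\pi_J(P)^{I,J}$ is a* wf-*grounding.*

**Proposition 4.** *No algorithm is $\mu$-complete on the normal programs with a finite well-founded model. Nor can this model be computed for all of them.*

## 3 Skeletons

An *abstraction* is a congruence $\equiv$ on ground terms with finitely many classes such that, for some finite set of function symbols, all terms containing a symbol outside this set are congruent. A term is *exact* if it is alone in its class. Subterms of exact terms are exact.

Abstractions are given by deterministic tree automata. Hence they can be enumerated, and their exact terms can be computed (Comon et al. 2007). They are closed under intersection. For a finite set $U$ closed under subterms, the abstraction $\equiv_U$ makes the members of $U$ exact and merges all other terms. So any abstraction can be refined to make finitely many given terms exact.

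The *cell* $[b]$ of a ground atom $b$ consists of the atoms with the same predicate and congruent arguments. An atom and its cell are exact if all arguments are, and we then identify the two. We write $E$ for the finite set of exact atoms, $[X]$ for the set of cells of atoms in $X$, and $Z^\uparrow$ for the union of a set $Z$ of cells. An instance $g$ is *exact* if $\mathrm{pos}(g)\subseteq E$.

**Definition 2.** For an aggregate $a$ of an exact instance, let $o_a$ be the disjunction, over all ground elements of $a$ outside $a[E]$, of the conjunction of the cells in their condition. Let

$$\tilde a=\begin{cases}o_a\vee\pi_E(a)&\text{if $a$ is monotone,}\\ o_a\vee(\pi_E(a)\wedge\neg o_a)&\text{otherwise.}\end{cases}$$

The *skeleton* $P/{\equiv}$ has a rule $[g]$ for each instance $g$ that is valid or inexact. Its head is $[H(g)]$. Its body consists of the literals $[b]$ for $b\in\mathrm{pos}(g)$ and $\neg[b]$ for $b\in\mathrm{neg}(g)$. If $g$ is exact, the body also contains $\tilde a$ for each aggregate $a$ of $g$.

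The formula $o_a$ signals that an element beyond the exact ones may contribute. Each of its disjuncts has an inexact cell, so no subset of $E$ satisfies it. In both cases, $\tilde a$ is classically equivalent to $o_a\vee\pi_E(a)$.

We regard bodies as sets, and we write $[g]$ only for instances that are valid or inexact. A skeleton is finite and can be computed by running through the assignments of classes to variables.

We identify skeletons that differ by a renaming of cells that preserves exactness. The *coarsest skeleton* arises when all terms are merged. Its cells are the predicates, and the nullary ones are exact.

**Lemma 5.** *Let $K=P/{\equiv}$, let $I,Y\subseteq E$, and let $Z$ be a set of cells. Then,*

*(a) if $g$ fires at $(Z^\uparrow,I)$, then $[g]$ fires at $(Z,I)$;*

*(b) if $[g]$ fires at $(Y,Z)$, then $g$ is exact and fires at $(Y,Z^\uparrow)$;*

*(c) if one of $S_P(I)$ and $S_K(I)$ is contained in $E$, then they are equal.*

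Stable models of a skeleton are too restrictive for our purpose, because a true inexact cell may still contain false atoms. We use a relaxation.

**Definition 3.** A set $X$ of cells is a *candidate* of a skeleton $K$ if the following hold.

- **(C1)** $X$ contains the head of each rule firing at $(X\cap E,X)$.
- **(C2)** For each $Y\subsetneq X$, some rule has its head in $X\setminus Y$, its positive literals in $Y$, no negative literal over $X\cap E$, and all its formulas $\tilde a$ satisfied by both $X$ and $Y$.

We call $K$ st-*conclusive* if all its candidates are contained in $E$. We call it wf-*conclusive* if all possible cells of $\mathit{WM}(K)$ belong to $E$.

Both properties are decidable, and they depend only on the skeleton.

**Theorem 6.** *Let $K$ be a* wf-*conclusive skeleton of an aggregate program $P$.*

*Then, $\mathit{WM}(P)=\mathit{WM}(K)$.*

Let $P|_E$ be the finite part of $\pi_E(P)$ stemming from valid exact instances.

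**Theorem 7.** *Let $P/{\equiv}$ be an* st-*conclusive skeleton of an aggregate program $P$.*

*Then, $P|_E$ is an* st-*grounding of $P$.*

**Proposition 8.** *Every* wf-*conclusive skeleton is* st-*conclusive.*

**Example 1.** For $P_2$, divide the terms into the even and odd successors of $0$ and the rest, written $\mathit{ev}$, $\mathit{od}$, and $*$. Apart from the rules $n(c)\leftarrow n(c)$ for each class $c$, the skeleton is

$$n(\mathit{ev})\leftarrow\neg p\qquad q\leftarrow n(\mathit{ev})\wedge n(\mathit{od})\qquad q\leftarrow n(*)\qquad p\leftarrow\neg q.$$

Its well-founded model is $(\{p\},\{p\})$, so it is wf-conclusive. The resulting grounding is $p\leftarrow\neg q$.

Now replace the last two rules of $P_2$ by $p\leftarrow\#\mathrm{count}\{X:n(X)\wedge n(s(X))\}=0$. For this recursive nonmonotone aggregate $a$, we get $\pi_E(a)=\top$ and $o_a=(n(\mathit{ev})\wedge n(\mathit{od}))\vee n(*)$. The skeleton has the same well-founded model as before.

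**Example 2.** The program

$$p\leftarrow\neg q\qquad q\leftarrow\neg p\qquad n(0)\leftarrow p\qquad n(s(X))\leftarrow n(X)\wedge q$$

has infinitely many possible atoms and thus no wf-grounding. Its skeleton for $\equiv_{\{0\}}$ has only the candidates $\{p,n(0)\}$ and $\{q\}$, so it is st-conclusive.

## 4 Termination analysis

We first show that skeletons cover every successful run of Ground.

**Theorem 9.** *Let $P$ be an aggregate program such that some refined instantiation sequence has a finite approximate model.*

*Then, $P$ has a* wf-*conclusive skeleton.*

Next, we identify programs for which skeletons detect every grounding that exists.

**Definition 4.** An *envelope* of $P$ is a union $R$ of cells of some abstraction such that $\mathrm{pos}(g)\subseteq R$ implies $H(g)\in R$ for all instances $g$, valid or not.

For each instance $g$ with $\mathrm{pos}(g)\subseteq R$, draw edges from $H(g)$ to the atoms in $\mathrm{pos}(g)$ and to the atoms in the conditions of $a[R]$, for each aggregate $a$ of $g$. Program $P$ is *locally finite* if, for some envelope, each atom reaches only finitely many atoms.

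The atoms built from the symbols of $P$ form an envelope. Hence all safe normal programs that are finitely recursive (Bonatti 2004) are locally finite. Our condition is weaker in two ways. It ignores negative literals, and a smaller envelope can account for body variables that range over finitely many facts.

**Theorem 10.** *Let $P$ be a locally finite aggregate program. Then,*

*(a) if $\mathit{WM}(P)$ is finite, then $P$ has a* wf-*conclusive skeleton;*

*(b) if each stable model of $P$ is finite, then $P$ has an* st-*conclusive skeleton.*

*For (b), no edges need to be drawn for aggregate-free instances $g$ with $H(g)\in\mathrm{neg}(g)$.*

The last sentence admits arbitrary integrity constraints without aggregates. Note that (b) assumes no bound on the number or size of the stable models. Part (a) applies to the introductory program $P_1$, on which Ground diverges.

## 5 Optimality

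By Proposition 4, some programs have a grounding but no conclusive skeleton. For normal programs, every such failure is due to undecidability.

**Theorem 11.** *Let $P$ be a normal program that has a $\mu$-grounding but no $\mu$-conclusive skeleton, and let $K$ be any skeleton of $P$.*

*Then, no algorithm is $\mu$-complete on the normal programs whose coarsest skeleton is $K$.*

The reduction from the halting problem faces two obstacles. The machine has to run within the rules that $K$ offers. Moreover, the program must have a finite grounding even when the machine runs forever.

The proof considers the truncations of $P$ at large term depths. If one of them does not enlarge the range, we add rules of a finer skeleton until the range first grows. The last rule added depends on a long derivation, which must pass through a cycle of $K$. We run the machine on that cycle and enable the rule only when it halts. If instead all deep truncations enlarge the range, we let the halting time determine the depth at which $P$ is cut off.

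## 6 Algorithms

Both grounders search a fixed effective enumeration of all abstractions.

> **function** $\mathrm{Ground}^\mu(P)$
> 1. **foreach** abstraction $\equiv$, with exact atoms $E$, **do**
> 2. &emsp; $K\leftarrow P/{\equiv}$
> 3. &emsp; **if** $K$ is $\mu$-conclusive **then**
> 4. &emsp;&emsp; **if** $\mu=\mathrm{st}$ **then return** $P|_E$
> 5. &emsp;&emsp; **else return** $\pi_J(P)^{I,J}$ for $(I,J)=\mathit{WM}(K)$

**Corollary 12 (Main result).** *Let $P$ be a safe aggregate program and $\mu\in\{\mathrm{wf},\mathrm{st}\}$. Then, the following hold.*

*(a) $\mathrm{Ground}^\mu(P)$ terminates iff $P$ has a $\mu$-conclusive skeleton, and it then returns a $\mu$-grounding. For $\mu=\mathrm{wf}$, this is $\pi_J(P)^{I,J}$ with $(I,J)=\mathit{WM}(P)$.*

*(b) If* Ground$(P)$ *terminates for some refined instantiation sequence, then so does $\mathrm{Ground}^{\mathrm{wf}}(P)$. If the latter terminates, then so does $\mathrm{Ground}^{\mathrm{st}}(P)$. Neither converse holds in general.*

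*(c) If $P$ is locally finite, then $\mathrm{Ground}^\mu(P)$ terminates iff $P$ has a $\mu$-grounding.*

*(d) If $P$ is normal, then $\mathrm{Ground}^\mu(P)$ terminates iff $P$ has a $\mu$-grounding and a skeleton $K$ such that some algorithm is $\mu$-complete on the normal programs with skeleton $K$.*

In contrast to Theorem 2, termination does not depend on any ordering, and neither does the output of $\mathrm{Ground}^{\mathrm{wf}}$.

**Corollary 13.** *Let $\mathcal C$ be the class of normal programs with a given skeleton, or any class of normal programs in which membership depends only on the coarsest skeleton.*

*Then, either $\mathrm{Ground}^\mu$ is $\mu$-complete on $\mathcal C$ or no algorithm is.*

This covers, for instance, every condition on the signed dependency graph of the coarsest skeleton. Both alternatives occur. The first holds for any conclusive skeleton, and the second for the skeleton shared by the programs in the proof of Proposition 4.

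## 7 Refinements

Gerlach et al. (2024) call an atom *forbidden* if it belongs to no stable model. Their procedure takes a sound test for this property. It collects the heads of instances whose positive bodies have been collected, but skips heads that the test reports as forbidden. If it stops, it has found sets $A$ and $F$ as in the next result. We write integrity constraints as rules $\mathit{bad}\leftarrow B\wedge\neg\mathit{bad}$ with a new atom $\mathit{bad}$, which is then forbidden.

**Proposition 14.** *Let $P$ be a normal program, $A$ a finite set of atoms, and $F$ a finite set of forbidden atoms, such that $\mathrm{pos}(g)\subseteq A$ implies $H(g)\in A\cup F$ for all valid instances $g$.*

*Then, $\mathrm{Ground}^{\mathrm{st}}$ terminates on $P\cup\{\mathit{bad}\leftarrow b\wedge\neg\mathit{bad}\mid b\in F\}$, with $\mathit{bad}$ new, and returns an* st-*grounding of $P$.*

Given a sound test, we may interleave these calls over all finite sets $F$ of reported atoms. The resulting algorithm terminates whenever their procedure does with the same test, and also whenever $\mathrm{Ground}^{\mathrm{st}}$ does.

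## 8 Related work

Our language, aggregate translation, and simplification are those of Kaminski and Schaub (2023). Their algorithm is related to the intelligent instantiation that defines the finitely ground programs of Calimeri et al. (2008).

The closest later work is that of Gerlach et al. (2024) on normal programs. With an exact test for forbidden atoms, their procedure grounds every program with finitely many stable models, all finite. They show that this test is undecidable and propose a computable sufficient condition. Theorem 10 gives such a guarantee without an oracle for locally finite programs, and it allows aggregates. Their sufficient condition reasons about shared unknown terms. We incorporate it through Proposition 14 and do not claim that skeletons alone subsume it.

Riguzzi and Swift (2014) study tabling with subgoal abstraction on programs with finite well-founded models. Kifer and Swift (2026) summarize that work as giving correct termination on every such program. By Proposition 4, no effective procedure achieves this for all normal programs without a further assumption. We do not otherwise compare our algorithms with tabling.

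Evaluating programs over finite pre-interpretations is an established technique for definite programs (Gallagher et al. 1995). Bruynooghe et al. (1999) search for such an interpretation to prove that a query fails, which is the idea behind Example 1. Saribatur et al. (2021) over-approximate stable models by merging domain elements, and our candidates serve the same purpose. What we add is a criterion under which the abstraction yields an equivalent grounding, together with the completeness and optimality results.

The limit argument for Theorem 10(b) is in the tradition of compactness results for finitely recursive programs (Bonatti 2004; Baselice et al. 2009). The word *skeleton*, and the idea of studying all programs that share one, come from Papadimitriou and Yannakakis (1997). They erase all arguments and ask whether a fixed point always exists. Delaying a change until a machine halts is a standard device in computability theory.

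## 9 Conclusion

We have extended the correctness guarantee of Kaminski and Schaub to a strictly larger class of safe aggregate programs and made the output canonical. On locally finite programs, the remaining hypothesis is just that a finite grounding exists. For normal programs, no class defined by a skeleton admits a complete grounder unless ours is complete on it.

Two questions remain open. We have not proved the dichotomy for programs with aggregates, whose skeletons discard numerical information. And our search is exhaustive, so a practical grounder would need to choose its abstractions more carefully.

## Appendix A Proofs

**Proof of Proposition 3.** The range of a program consists of heads. So it is finite if a grounding exists.

Let $J$ be finite. By Theorem 1, $\pi(P)^{I,J}$ has the well-founded and stable models of $P$, and its heads lie in $J$. On subsets of $J$, conditions (1) and (2) are the same for $\pi$ and $\pi_J$. Hence $\pi_J(P)^{I,J}$ stems from the same instances and has the same stable models and fixed points of $W$. It is finite by safety.

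Let $A=\mathrm{Rng}_{\mathrm{st}}(P)$ be finite. Translate the valid instances with $\mathrm{pos}(g)\subseteq A$ by $\pi_A$, and replace those with a head outside $A$ by $\mathit{bad}\leftarrow B(g)\wedge\neg\mathit{bad}$ for a new atom $\mathit{bad}$. Stable models of the result omit $\mathit{bad}$ and thus lie in $A$. For $X\subseteq A$, being $X$-closed and satisfying (2) mean the same as in $P$. ∎

We represent a deterministic two-counter machine $\mathcal M$ by a ground term $c_0$ and finitely many *transitions* $(\ell,r)$. These are pairs of terms in which each variable of $r$ occurs in $\ell$. Each configuration $c_n$ matches exactly one left side, and the right side then gives $c_{n+1}$. The only halting configuration is a constant $\mathit{stop}$, with transition $(\mathit{stop},\mathit{stop})$.

The *halting time* $T$ is the least $n$ with $c_n=\mathit{stop}$, or $\infty$ if there is none. It is undecidable whether $T$ is finite (Minsky 1967). By adding idle steps, we may assume that $T$ exceeds any fixed number.

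**Proof of Proposition 4.** Consider the program

$$\mathit{run}(c_0)\leftarrow\neg p\qquad \mathit{run}(r)\leftarrow\mathit{run}(\ell)\qquad q\leftarrow\mathit{run}(\mathit{stop})\qquad p\leftarrow\neg q$$

with one copy of the second rule per transition. If $\mathcal M$ does not halt, then $q$ is never derived. The well-founded model is then $(\{p\},\{p\})$, and $\{p\}$ is the only stable model.

If $\mathcal M$ halts, let $X=\{q\}\cup\{\mathit{run}(c_n)\mid n\leq T\}$. Then $X$ is stable, and the well-founded model is $(\emptyset,X\cup\{p\})$.

So the well-founded model is always finite, and $q$ belongs to either range iff $\mathcal M$ halts. The range can be computed from a $\mu$-grounding. ∎

**Proof of Lemma 5.** (a) The claim is clear for literals, since $[b]\in I$ iff $b\in I$. Let $g$ be exact and $a$ one of its aggregates. If $Z\models o_a$, we are done. Otherwise $a[Z^\uparrow]=a[Z\cap E]$, so (1) carries over to $\pi_E(a)$. The conjunct $\neg o_a$ is evaluated in $I\subseteq E$ and is true.

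(b) The positive literals of $[g]$ lie in $Y\subseteq E$. So $g$ is exact, and therefore valid. Clearly, $\mathrm{neg}(g)\cap Z^\uparrow=\emptyset$.

Let $a$ be an aggregate of $g$. Since $Y\not\models o_a$, condition (1) holds for $(Y,Z\cap E)$. If $a$ is monotone, the second argument is irrelevant. Otherwise $Z\not\models o_a$, so that $a[Z^\uparrow]=a[Z\cap E]$.

(c) By (a) and (b), a subset of $E$ is $I$-closed for $P$ iff it is so for $K$. If one of the two least closed sets lies in $E$, it therefore contains the other. The same argument then gives the reverse inclusion. ∎

**Proof of Theorem 6.** Let $(I,J)=\mathit{WM}(K)$ and $(I^*,J^*)=\mathit{WM}(P)$. Let $(I^n,J^n)$ be the iterates of $W_K$, starting with no certain cell and all cells possible. They reach $(I,J)$ after finitely many steps, and $I^n\subseteq I\subseteq J\subseteq E$.

We show by induction that $I^n\subseteq I^*$ and $J^*\subseteq(J^n)^\uparrow$. This is trivial for $n=0$. By Lemma 5(a), $(J^{n+1})^\uparrow$ is $I^n$-closed for $P$. Thus
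$$J^*=S_P(I^*)\subseteq S_P(I^n)\subseteq(J^{n+1})^\uparrow.$$

Suppose $[g]$ fires at $(I^{n+1}\cap I^*,J^n)$. Its head then lies in $I^{n+1}\subseteq E$. By Lemma 5(b), $g$ fires at $(I^*,J^*)$, so the head also lies in $I^*$. Hence $I^{n+1}\cap I^*$ is $J^n$-closed for $K$, which gives $I^{n+1}\subseteq I^*$.

We obtain $(I,J)\leq_p(I^*,J^*)$. Equality follows because $(I,J)$ is a fixed point of $W_P$ by Lemma 5(c). ∎

**Proof of Theorem 7.** Let $M$ be a stable model of $P$ or of $P|_E$. We show that $X=[M]$ is a candidate. Note that $X\cap E=M\cap E$ and $M\subseteq X^\uparrow$.

For (C1), let $[g]$ fire at $(X\cap E,X)$. By Lemma 5(b), $g$ is exact and fires at $(M\cap E,X^\uparrow)$. By (1), it then fires at $(M,M)$ under both $\pi$ and $\pi_E$. So $H(g)\in M$.

For (C2), let $Y\subsetneq X$ and $M'=M\cap Y^\uparrow$. Then $M'\subsetneq M$ and $[M']=Y$. Take $g$ as in (2) for $M'$ and $M$. The head and the literals of $[g]$ are as required.

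It remains to consider the aggregates $a$ of $g$ when $g$ is exact. Let $N\in\{M,M'\}$. If $N\models\pi_E(a)$, then $[N]\models\pi_E(a)$. If $N\models a$, then either $[N]\models o_a$, or $a[N]=a[N\cap E]$ and again $[N]\models\pi_E(a)$. So $[N]\models\tilde a$ for both programs.

Hence all stable models of both programs lie in $E$. For subsets of $E$, the conditions for stability in $P$ and $P|_E$ coincide. ∎

**Proof of Proposition 8.** Let $X$ be a candidate and $(I^n,J^n)$ be as in the proof of Theorem 6. It suffices to show $I^n\subseteq X\subseteq J^n$ by induction. The base case is trivial.

A rule firing at $(I^{n+1}\cap X,J^n)$ also fires at $(X\cap E,X)$. By (C1), $I^{n+1}\cap X$ is therefore $J^n$-closed. So $I^{n+1}\subseteq X$.

Suppose that $Y=X\cap J^{n+1}$ differs from $X$, and take a rule as in (C2). We have $I^n\subseteq Y\cap E$, so the rule has no negative literal over $I^n$. For each of its formulas $\tilde a$, either $Y\models o_a$ or $Y\cap E\models a$. In the latter case, (1) holds for $(Y\cap E,I^n)$, and $I^n\not\models o_a$. Thus the rule fires at $(Y,I^n)$. Its head then lies in $X\cap J^{n+1}=Y$, a contradiction. ∎

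**Lemma 15.** *Let $(I,J)=\mathit{WM}(P)$ with $J\subseteq E$, and let $(I',J')=\mathit{WM}(P/{\equiv})$.*

*Then, $I'\subseteq I\subseteq E$. If $I'=I$, then $P/{\equiv}$ is* wf-*conclusive.*

*Proof.* By Lemma 5(c), $(I,J)$ is a fixed point of $W_{P/\equiv}$. Hence $(I',J')\leq_p(I,J)$. If $I'=I$, then $J'=S_{P/\equiv}(I)=J$. ∎

**Proof of Theorem 9.** We use the notation of Section 2.3. Choose an abstraction with $J_n\subseteq E$, and let $(I',J')$ be the well-founded model of its skeleton. By Theorem 2 and Lemma 15, $I'\subseteq E$.

We show by induction on $i$ that $I_i\subseteq I'$, and that each cell of $J'$ over a predicate settled at $i$ lies in $J_i$. For $i=n$, this gives $J'\subseteq E$. For $i=0$, it holds because the settled predicates have no rules.

Let $i>0$, and let an instance $g$ of $P_i'$ fire at $(I',J_{i-1})$. By Lemma 5(a), so does $[g]$. The second argument matters only on the predicates of negative literals and nonmonotone aggregates. These are settled at $i-1$, so on them $J'$ is contained in $J_{i-1}$. Hence $[g]$ fires at $(I',J')$, and $H(g)\in I'$. As $I_{i-1}\subseteq I'$, we get $I_i\subseteq I'$.

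Let $Z$ consist of $J_i$ and all cells over predicates not settled at $i$. Suppose $[g]$ fires at $(Z,I')$ and its head predicate is settled at $i$. Then $g$ is an instance of some $P_j$ with $j\leq i$. The predicates of its positive literals and aggregates are settled at $j$, and on these $Z$ agrees with $J_j$. So $[g]$ fires at $(J_j,I')$, and hence at $(J_j,I_j)$. By Lemma 5(b), so does $g$, and $H(g)\in J_j\subseteq Z$. Thus $Z$ is $I'$-closed, and $J'\subseteq Z$. ∎

**Lemma 16.** *Let $a$ be an aggregate of an exact instance, let $N\subseteq E$ and $R$ satisfy $a[R]\subseteq a[N]$, and let $Z$ be a set of cells with $Z^\uparrow\subseteq R$.*

*Then, $Z\not\models o_a$ and $a[Z\cap E]=a[Z\cap N]$. Hence $\tilde a$ does not distinguish $Z$ from $Z\cap N$, in either argument of firing.*

*Proof.* Each ground element with its condition in $Z^\uparrow$ belongs to $a[R]$. Its condition therefore lies in $N\subseteq E$. ∎

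**Proof of Theorem 10.** Let $R$ be an envelope witnessing local finiteness. We only use abstractions refining the one that defines $R$. In their skeletons, a rule whose positive literals lie inside $R$ has its head inside $R$.

*Property (a).* Let $(I,J)=\mathit{WM}(P)$. Choose a finite set $N$ that is closed under edges and contains $J$, as well as $\mathrm{neg}(g)$ for all instances with $\mathrm{pos}(g)\subseteq J$. Choose an abstraction with $N\subseteq E$, and let $(I',J')$ be the well-founded model of its skeleton. Then $J'^\uparrow\subseteq R$, and $I'\subseteq I$ by Lemma 15. Put $J''=S_P(I')$, so that $J\subseteq J''$.

We first show that $J'\cap N\subseteq J''$. Let $Z=J'\setminus(N\setminus J'')$, and let $[g]$ fire at $(Z,I')$. Its head lies in $J'$. Suppose it also lies in $N$. Since $\mathrm{pos}(g)\subseteq R$, closure under edges gives $\mathrm{pos}(g)\subseteq N$ and $a[R]\subseteq a[N]$ for all aggregates $a$ of $g$. By Lemma 16, $[g]$ fires at $(Z\cap N,I')$. By Lemma 5(b) and $Z\cap N\subseteq J''$, instance $g$ fires at $(J'',I')$, so its head lies in $J''$. Thus $Z$ is $I'$-closed, and $J'\subseteq Z$ as claimed.

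Next, we show that $I'$ is $J''$-closed for $P$. Let $g$ fire at $(I',J'')$. Then it fires at $(I,J)$, so $H(g)\in N$. Also $\mathrm{pos}(g)\subseteq I'\subseteq J\cap R$. Hence $\mathrm{neg}(g)\subseteq N$, and $a[R]\subseteq a[N]$ for its aggregates. By the previous paragraph, $g$ fires at $(I',J'\cap N)$, and by Lemma 5(a), so does $[g]$. By Lemma 16, $[g]$ fires at $(I',J')$, which gives $H(g)\in I'$.

Consequently, $W_P(I',J'')\leq_p(I',J'')$. This implies $I\subseteq I'$, and Lemma 15 applies.

*Property (b).* Suppose that no skeleton is st-conclusive. Choose abstractions with exact atoms $E_n$ such that each atom is exact for all large $n$, and choose candidates $X_n\not\subseteq E_n$. We have $X_n^\uparrow\subseteq R$, since otherwise (C2) fails for the set of cells of $X_n$ inside $R$.

Passing to a subsequence, we may assume that each atom is eventually inside or eventually outside $X_n$. Let $M\subseteq R$ be the set of atoms that are eventually inside.

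Fix a valid instance $g$ with $\mathrm{pos}(g)\subseteq R$. Its head, the atoms of its literals, and the atoms reachable from its head form a finite set. For large $n$, these atoms are exact and $X_n$ agrees with $M$ on them. By Lemma 16, each aggregate $a$ of $g$ then satisfies

$$X_n\not\models o_a\quad\text{and}\quad a[X_n\cap E_n]=a[M].\tag{3}$$

So if $g$ fires at $(M,M)$, then $[g]$ fires at $(X_n\cap E_n,X_n)$ for large $n$. By (C1), $H(g)\in M$. Thus $M$ is $M$-closed.

Now let $Y\subsetneq M$ and $b\in M\setminus Y$. Let $N\subseteq R$ consist of $b$ and the atoms reachable from it. Take $n$ so large that $N\subseteq E_n$, $X_n\cap N=M\cap N$, and the preceding observations hold for the finitely many valid instances with $\mathrm{pos}(g)\subseteq N$.

The set $Y_n=X_n\setminus(N\setminus Y)$ is a proper subset of $X_n$, and $Y_n\cap N=Y\cap N$. Condition (C2) provides a rule $[g]$ with head in $(M\cap N)\setminus Y$. Since $\mathrm{pos}(g)\subseteq R$, we get $\mathrm{pos}(g)\subseteq Y\cap N$, so $g$ is exact and valid. By the choice of $n$, $\mathrm{neg}(g)\cap M=\emptyset$. For each aggregate $a$ of $g$, (3) turns $X_n\models\tilde a$ into $M\models a$. Likewise, Lemma 16 and $a[Y\cap N]=a[Y]$ turn $Y_n\models\tilde a$ into $Y\models a$. Hence (2) holds, and $M$ is stable.

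By assumption, $M$ is finite. So for large $n$ we have $M\subseteq X_n\cap E_n$, and thus $M\subsetneq X_n$. Applying (C2) to $M$ yields a valid exact instance that fires at $(M,M)$ but has its head outside $M$. This is a contradiction.

Finally, consider aggregate-free instances with $H(g)\in\mathrm{neg}(g)$. They need no edges for (3). They also cannot be the rule provided for $Y_n$, whose head lies in $X_n\cap E_n$. So their edges are never used. ∎

For Theorem 11, let $K$ be a skeleton of a normal program. A *coloring* of a normal program $Q$ maps its predicates to cells such that

1. each exact cell is the color of at most one predicate, and that predicate is nullary;
2. replacing atoms by their colors and deleting comparisons maps each rule of $Q$ to a rule of $K$;
3. each rule of $K$ without inexact positive literals arises in this way;
4. each rule of $Q$ with a comparison has a positive literal of inexact color.

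**Lemma 17.** *Let $Q$ be a colored program.*

*Then, we can compute a normal program with coarsest skeleton $K$ that has the well-founded and stable models of $Q$, up to a computable injective renaming of atoms.*

*Proof.* Introduce a nullary predicate for each exact cell and a unary one for each inexact cell. Rename an atom $q(\bar x)$ of color $\kappa$ to $\kappa$ if $\kappa$ is exact. Otherwise rename it to $\kappa(q(\bar x))$, treating $q$ as a function symbol.

For each rule of $K$ with an inexact positive literal, add the ground rule obtained by replacing each inexact $\kappa$ by $\kappa(z)$, where $z$ is a new constant. Only added rules derive atoms $\kappa(z)$, and each of them needs such an atom. So they do not affect the operator $S$.

By safety and Condition 4, rules without a unary positive literal are ground and valid. By Conditions 2 and 3, the coarsest skeleton is $K$. ∎

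**Proof of Theorem 11.** Let $K=P/{\equiv}$, let $k$ be the number of cells, and let $A=\mathrm{Rng}_\mu(P)$, which is finite. From a machine $\mathcal M$, we compute a colored program $Q$ with finite range such that the range reveals whether $\mathcal M$ halts. By Proposition 3 and Lemma 17, this proves the theorem.

Constants and variables have depth $0$. The depth of an atom is the largest depth of an argument, or $0$ if there is none. Choose $d\geq1$ and a finite set $\Sigma_0$ of function symbols such that the following terms use only symbols from $\Sigma_0$ and have depth at most $d$: the terms in $P$, the arguments of atoms in $A$, and the members of finite classes of $\equiv$.

For $d<t\leq\infty$, let $U_t$ be the set of ground terms over $\Sigma_0$ of depth less than $t$, and $E_t$ the set of atoms over $U_t$. Note that $A\cup E\subseteq E_t$. Let $G_t$ consist of the valid instances with $\mathrm{pos}(g)\subseteq E_t$, with comparisons deleted.

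For finite $t$, let $K_t$ be the skeleton for the intersection of $\equiv$ and $\equiv_{U_t}$. Its exact atoms are precisely $E_t$, because terms outside $U_t$ lie in infinite classes of $\equiv$.

***Case 1: $\mathrm{Rng}_\mu(G_t)\subseteq A$ for some finite $t>(k+1)d$.*** By Theorem 1, this case always applies when $\mu=\mathrm{wf}$.

*Extending the truncation.* All atoms of $G_t$ lie in $E_{t+d}$, so $G_t\subseteq K_{t+d}$. Every other rule of $K_{t+d}$ has a positive literal outside $E_t$. As $K_{t+d}$ is not $\mu$-conclusive, we can extend $G_t$ by finitely many rules $e_1,e_2,\dots$ to a program whose range is not contained in $A$:

- For $\mu=\mathrm{wf}$, take the remaining rules of $K_{t+d}$.
- For $\mu=\mathrm{st}$, take a candidate $X\not\subseteq E_{t+d}$. Applying (C2) repeatedly, starting from $\emptyset$, gives rules that derive $X$ cell by cell. In these rules, replace each negated inexact cell by a new dummy atom, and add those rules that are not in $G_t$. No negated atom of the deriving rules now lies in $X$. Moreover, $X$ is $X$-closed for $G_t$ by (C1) and contains all added heads. So $X$ is a stable model of the extension.

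Call the atoms of this extension *points*, and regard them as nullary predicates. The color of a point is the cell of $\equiv$ containing it, and a dummy inherits the color of the cell it replaces. This colors the extension, and also each subprogram containing $G_t$. Indeed, every rule stems from an instance that is valid or inexact for $\equiv$, and $G_t$ contains all valid instances that are exact for $\equiv$.

The *height* of a point is its depth if it lies in $E_t$, and $t$ otherwise. Points of height greater than $d$ lie outside $A$ and have an inexact color. Moreover, in the extension,

$$\text{a rule whose head has height }\delta>d\text{ has a positive literal of height at least }\delta-d.\tag{4}$$

For $G_t$, this follows from safety and the choice of $d$. Each $e_i$ has a positive literal of height $t$.

*Finding a cycle.* Let $L_i=G_t\cup\{e_1,\dots,e_i\}$, and take the least $i$ with $\mathrm{Rng}_\mu(L_i)\not\subseteq A$. Then $i\geq1$. Put $L=L_{i-1}$ and $e=e_i$. For $\mu=\mathrm{wf}$, let $(I,J)=\mathit{WM}(L_i)$. For $\mu=\mathrm{st}$, let $I=J$ be a stable model of $L_i$ not contained in $A$. In both cases,
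$$J=S_{L_i}(I),\qquad I=S_{L_i}(J),\qquad J\not\subseteq A.$$

Rule $e$ fires at $(J,I)$. Otherwise, $(I,J)$ would be the well-founded model of $L$ by Theorem 1, or $J$ would be a stable model of $L$, contrary to the choice of $i$.

Let $J_0=S_L(I)\subseteq J$. Then $\mathrm{pos}(e)\subseteq J_0$. Otherwise, $J_0$ would be $I$-closed for $L_i$ and thus equal to $J$, which contains $\mathrm{pos}(e)$.

Choose $u_0\in\mathrm{pos}(e)$ of height $t$. For $j=1,\dots,k$, choose a rule $g_j\in L$ with head $u_{j-1}$ that fires at $(J_0,I)$. By (4), choose $u_j\in\mathrm{pos}(g_j)$ of height at least $t-jd>d$. Among $u_0,\dots,u_k$, two points $u_h$ and $u_m$ with $h<m$ have the same color.

*Inserting the machine.* Introduce unary predicates $v_0,\dots,v_{m-1}$, where $v_j$ has the color of $u_j$. Let $Q$ consist of $L$ and the rules

$$\begin{aligned}
v_{m-1}(c_0)&\leftarrow B(g_m),\\
v_{j-1}(X)&\leftarrow v_j(X)\wedge B(g_j)&&\text{for }0<j<m,\\
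v_{m-1}(r)&\leftarrow v_h(\ell)\wedge B(g_m)&&\text{for each transition }(\ell,r),\\
H(e)&\leftarrow v_0(\mathit{stop})\wedge B(e).
\end{aligned}$$

These rules are safe. Under the coloring, they have the same images as $g_m$, $g_j$, $g_m$, and $e$, respectively. So $Q$ is colored. The new predicates do not occur negatively, and every derivable atom is a point or belongs to $V=\{v_j(c_n)\mid j<m,\ n\geq0\}$.

Suppose $\mathcal M$ does not halt. Then the last rule is never used. So for every $Z$, the points in $S_Q(Z)$ are those in $S_L(Z)$, and $S_Q(Z)$ meets $V$ only if it contains $u_m$. Thus the stable models of $Q$ restrict to stable models of $L$, and the iteration of $W_Q$ restricts to that of $W_L$. Since $\mathrm{Rng}_\mu(L)\subseteq A$ and $u_m\notin A$, we obtain $\mathrm{Rng}_\mu(Q)\subseteq A$.

Suppose $\mathcal M$ halts. Then $V$ is finite, and so is the range of $Q$. The last rule fires only where $e$ does. Hence $J\cup V$ is $(I\cup V)$-closed and $I\cup V$ is $(J\cup V)$-closed.

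Conversely, $S_Q(I\cup V)$ contains $J_0$, and all $g_j$ as well as $e$ fire at $(J_0,I)$. By induction along the run of $\mathcal M$, this set contains $V$, and therefore $H(e)$. Its points thus form an $I$-closed set for $L_i$, which must include $J$. Therefore
$$S_Q(I\cup V)=J\cup V\quad\text{and}\quad S_Q(J\cup V)\subseteq I\cup V.$$
For $\mu=\mathrm{st}$, this makes $J\cup V$ a stable model. For $\mu=\mathrm{wf}$, it makes $(I\cup V,J\cup V)$ a prefixed point of $W_Q$, so all of $J$ is possible in $\mathit{WM}(Q)$. In both cases, $\mathrm{Rng}_\mu(Q)\not\subseteq A$.

***Case 2: $\mu=\mathrm{st}$ and $\mathrm{Rng}_{\mathrm{st}}(G_t)\not\subseteq A$ for all finite $t>(k+1)d$.*** We may assume that the halting time $T$ exceeds $(k+1)d$. By safety, $G_\infty$ has the stable models of $P$. So the range of $G_T$ is always finite, and it is contained in $A$ iff $T=\infty$. It remains to compute a colored program that has the stable models of $G_T$ up to a computable renaming.

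*Annotating terms.* For a ground term $x=f(x_1,\dots,x_n)$ over $\Sigma_0$ of depth $\delta$, let

$$\hat x=w\big(x,\ [x],\ s^\delta(0),\ c_\delta,\ f(\hat x_1,\dots,\hat x_n)\big),$$

where $[x]$ is a constant naming the class of $x$. We use the cells of $\equiv$ as predicates, each being its own color. For $b=p(x_1,\dots,x_n)$, let $\hat b$ be the nullary atom $[b]$ if $b\in E$, and $[b](\hat x_1,\dots,\hat x_n)$ otherwise. This renaming is injective and computable from $\mathcal M$.

*The program.* For each valid instance $g$ with $\mathrm{pos}(g)\subseteq E$, program $Q$ contains the renamed rule $\hat g$ without its comparisons.

Further, take a rule of $P$ and an assignment $\eta$ of classes to its variables under which some positive literal has an inexact cell. Substitute the unique term for each variable assigned an exact class, and extend $\eta$ to terms. For each subterm $y$ in the head and literals, take new variables $N_y,C_y,Z_y$ and put

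$$y^*=\begin{cases}w(y,\eta(y),N_y,C_y,Z_y)&\text{if $y$ is a variable,}\\ w(y,\eta(y),N_y,C_y,f(y_1^*,\dots,y_n^*))&\text{if }y=f(y_1,\dots,y_n).\end{cases}$$

Replace each atom by the predicate for its cell, applied to the starred arguments if the cell is inexact. Keep the comparisons, and add $C_y\neq\mathit{stop}$ for each argument $y$ of a positive literal of the original rule. Then collect equations as follows.

- For a constant $y$, take $N_y=0$ and $C_y=c_0$.
- For $y=f(y_1,\dots,y_n)$ with $n>0$, choose an index $j$ and a transition $(\ell,r)$ with fresh variables. Take the equations $N_y=s(N_{y_j})$, $C_{y_j}=\ell$, and $C_y=r$. Add the comparisons $N_{y_i}\leq N_{y_j}$ for all $i$ to the body.

For each combination of choices whose equations are unifiable, apply a most general unifier $\theta$ and add the resulting rule to $Q$.

These rules are safe. Each remaining variable $y$ has an inexact class, so it occurs in a positive literal with an inexact cell. This literal contains $y^*\theta$. For a compound term $y$, all variables of $N_y\theta$ and $C_y\theta$ occur in $N_{y_j}\theta$ or $C_{y_j}\theta$. So, by induction, they occur in a positive literal too.

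Each such rule is mapped by the coloring to $[g]$ for an inexact instance $g$. Together with the rules $\hat g$, this shows that $Q$ is colored.

*Correctness.* Consider a valid instance of one of these rules whose positive literals all have the form $\hat b$. It is given by a ground substitution $\sigma$ solving the equations. Descending through the last argument of $w$ shows that $y^*\sigma=\widehat{y\sigma}$ for each variable $y$.

The same identity follows for all subterms by induction. The class is correct because $\equiv$ is a congruence. By our assumption on the order, the comparisons force $y_j\sigma$ to be a deepest argument. The equations then produce the next depth and the next configuration.

Finally, $C_y\sigma\neq\mathit{stop}$ says that $y\sigma$ has depth less than $T$. Hence, apart from comparisons, the instance is $\hat g$ for some $g\in G_T$.

Conversely, each $g\in G_T$ with $\mathrm{pos}(g)\not\subseteq E$ arises in this way. It suffices to choose the classes of its terms, deepest arguments, and the transitions taken by $\mathcal M$. The remaining rules of $G_T$ were included directly.

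All heads obtained are again of the form $\hat b$, so no other atom is derivable. Thus the stable models of $Q$ are exactly the renamed stable models of $G_T$. ∎

**Proof of Corollary 12.** Property (a) follows from Theorems 6 and 7 and Proposition 3.

The implications in (b) are Theorem 9 and Proposition 8. The first converse fails for the introductory program $P_1$, to which Theorem 10 applies. In every refined instantiation sequence, its second rule precedes the third, so all atoms $n(s^i(0))$ become possible. The second converse fails by Example 2.

Property (c) follows from (a), Proposition 3, and Theorem 10.

For (d), suppose that $P$ has a $\mu$-conclusive skeleton $K$. By (a), $\mathrm{Ground}^\mu$ returns a $\mu$-grounding for every program with skeleton $K$. The converse follows from Theorem 11. ∎

**Proof of Corollary 13.** Suppose $\mathrm{Ground}^\mu$ diverges on some $P\in\mathcal C$ that has a $\mu$-grounding. Apply Theorem 11 to the skeleton defining $\mathcal C$ or to the coarsest skeleton of $P$, respectively. All normal programs with this coarsest skeleton belong to $\mathcal C$. ∎

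**Proof of Proposition 14.** The added constraints do not change the stable models, because the atoms in $F$ are forbidden. Choose an abstraction with $A\cup F\subseteq E$, and let $X$ be a candidate of the skeleton of the extended program.

Applying (C2) to $X\setminus\{\mathit{bad}\}$ shows that $\mathit{bad}\notin X$. Then (C1) gives $X\cap F=\emptyset$. If $X\not\subseteq A$, then (C2) for $X\cap A$ provides a valid instance with its positive literals in $A$ and its head in $X\setminus A$. This head belongs to $F\cup\{\mathit{bad}\}$, a contradiction. So the skeleton is st-conclusive, and Theorem 7 applies. ∎
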